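\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,a4wide,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{exam}[theorem]{\bf Example}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\H}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\done}{\ \ $\blacksquare$\medskip}

\title{Sharp growth rates for the components and the approximation of
minimal Gerschgorin sets over the quaternions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

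\begin{abstract}
\noindent In this paper, the limit of the scaled Gerschgorin, Ostrowski and
Brauer type theorems for the left eigenvalues of an $n\times n$ quaternionic
matrix is studied. This limit is the minimal Gerschgorin type set. Let the
diagonal entries come from a fixed finite set $S$ of real affine dimension $d$.
The largest number of connected components of the minimal set is shown to be
$\min\{n,|S|\}$ for $d\le2$, and to have exact order $n^d$ for $d=3,4$. Thus five
diagonal values allow order $n^4$ components, whereas a complex matrix allows at
most $n$. Finally, for deleted row sums bounded by a fixed $r\ge\diam S$, we
count the scalings needed in the worst case to approximate the minimal set to
within a small fixed volume. This number is bounded in $n$ for $d\le3$ and is
$e^{\Theta(n)}$ for $d=4$.
\end{abstract}

\section{Introduction}\label{s1}
This paper asks how far the localization theorems for left eigenvalues of
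quaternionic matrices can be improved, and at what cost. A Gerschgorin type
theorem for left eigenvalues was proved by Zhang \cite{Z}, and eigenvalues on the
boundary of the balls were studied in \cite{FWZ}. Ahmad and Ali \cite{AA} gave
Ostrowski and Brauer type theorems and sharpened them by positive diagonal
similarities \cite[Theorems 3.23, 3.24]{AA}. By intersecting over all such
scalings, they defined minimal Gerschgorin, Ostrowski and Brauer type sets. The
smallest of these, their first minimal Gerschgorin type set, is denoted here by
$\Gamma(A)$. They did not examine its shape, or how many scalings are needed to
come close to it.

Over the complex field the minimal set is due to Varga \cite{V65,V04}, and its
numerical approximation is treated in \cite{VCK}. Each of its components contains
a diagonal entry, so there are at most $n$ components. The closest earlier work
in higher dimensions known to us is that of Bauer, Catanese and Di Scala
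\cite{BCD}, which is not concerned with matrices. They found that a product of
distances to points of $\R^3$ may have positive local minima: four points can
give one, and $3h$ points can give $h$. When the directed graph of $A$ is a cycle,
$\Gamma(A)$ is a sublevel set of such a product. A related but different
phenomenon, that one matrix may have more than $n$ isolated left eigenvalues, is
reported in \cite{Se}.

In the first part of this paper, we count the components of $\Gamma(A)$. Varga's
argument shows that $\Gamma(A)$ is the best inclusion set obtainable from the
diagonal of $A$ and upper bounds $|a_{ij}|$ for the other moduli. Let
$S\subset\H$ be a set of $s$ points whose real affine hull has dimension $d$. Let
$\kappa(S,n)$ be the largest number of components of $\Gamma(A)$ among $n\times n$
matrices with all diagonal entries in $S$. We prove that, for every such $S$,
\begin{equation}\label{main}
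\begin{aligned}
&\kappa(S,n)=\min\{n,s\} &&\text{if } d\le2,\\
&c\,n^d\le\kappa(S,n)\le s+2^s(n+s)^d\quad &&\text{if } d=3,4,
\end{aligned}
\end{equation}
where $c>0$ depends only on $S$. The lower bound is the main result. None of the
components that we construct can be discarded, since each contains a left
eigenvalue of a matrix with the same diagonal and exactly the same moduli as $A$.

In the second part, we consider finite intersections of the scaled sets of
\cite{AA}. When $d=4$, we obtain matrices of every large order $n$ whose minimal
sets miss a fixed ball, although any one scaled Ostrowski or Brauer type set
excludes only an exponentially small part of that ball. Hence exponentially many
scalings are needed to approximate $\Gamma(A)$ in volume. For fixed $S$, bounded
row sums and a fixed error, we show that exponentially many also suffice, and that
a number independent of $n$ suffices when $d\le3$.

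The remaining sections are arranged as follows. Section \ref{s2} fixes the
notation and recalls two classical theorems. Section \ref{s3} characterizes
$\Gamma(A)$ and proves the upper bounds in (\ref{main}). Section \ref{s4} contains
the construction. Section \ref{s5} treats the number of scalings, and Section
\ref{s6} concludes.

\section{Preliminaries}\label{s2}
{\bf Notation:} The quaternions $\H$ are identified with Euclidean $\R^4$, and
$\vol$ is Lebesgue measure on $\H$. Throughout, $n\ge2$, and $S\subset\H$ is a
nonempty finite set with $s$ elements, real affine hull $E$ and $d:=\dim E$.
Constants $c,C>0$ do not depend on $n$ and may change from one statement to the
next. The vector of ones is $\one$. For $A=(a_{ij})\in M_n(\H)$, let $\Delta(A)$
be the set of diagonal entries, and let
\[
\Lambda_l(A):=\{\lambda\in\H: Ax=\lambda x\text{ for some nonzero }x\in\H^n\}.
\]
A \emph{scaling} is a matrix $W=\diag(w_1,\ldots,w_n)$ with all $w_i>0$. For a
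scaling $W$ and $\gamma\in[0,1]$, put
\[
r_i^W:=\sum_{j\ne i}\frac{|a_{ij}|w_j}{w_i},\qquad
c_i^W:=\sum_{j\ne i}\frac{|a_{ji}|w_i}{w_j},\qquad
R_i:=(r_i^W)^\gamma(c_i^W)^{1-\gamma},
\]
where $0^0:=1$. The scaled Ostrowski and Brauer type sets of \cite{AA} are
\[
T^W_\gamma(A):=\bigcup_i\{z\in\H:|z-a_{ii}|\le R_i\},\qquad
K^W_\gamma(A):=\bigcup_{i\ne j}\{z\in\H:|z-a_{ii}||z-a_{jj}|\le R_iR_j\}.
\]
Clearly $K^W_\gamma(A)\subseteq T^W_\gamma(A)$. Real similarities preserve left
eigenvalues \cite[Proposition 3.22]{AA}, so the Gerschgorin type theorem
\cite[Theorem 6]{Z} gives $\Lambda_l(A)\subseteq T^W_1(A)$.

\begin{definition}
Let $N$ have zero diagonal and off-diagonal entries $|a_{ij}|$, and let
$D(z):=\diag(|z-a_{11}|,\ldots,|z-a_{nn}|)$. For $z\notin\Delta(A)$, let
$\rho_A(z)$ be the spectral radius of $D(z)^{-1}N$. Define
\[
\Gamma(A):=\Delta(A)\cup\{z\in\H\setminus\Delta(A):\rho_A(z)\ge1\}.
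\]
\end{definition}
The function $\rho_A$ is continuous and tends to zero at infinity, so $\Gamma(A)$
is compact. We use freely that the spectral radius of a nonnegative matrix is an
eigenvalue and is nondecreasing in the entries \cite[Chapter 8]{HJ}. We also need
the following theorems of Ostrowski and P\'olya.

\begin{theorem}{\rm\cite{O}.}\label{ostr}
Let $B\in M_n(\C)$ be singular, with deleted absolute row and column sums $r_i$
and $c_i$, and let $\gamma\in[0,1]$. Then
$|b_{ii}||b_{jj}|\le(r_ir_j)^\gamma(c_ic_j)^{1-\gamma}$ for some $i\ne j$.
\end{theorem}

\begin{theorem}{\rm\cite{AZ}.}\label{polya}
If $Q$ is a monic real polynomial of degree $\nu\ge1$ and $h>0$, then the set
$\{t\in\R:|Q(t)|\le h^\nu\}$ has length at most $4h$.
\end{theorem}

\section{The minimal Gerschgorin type set of a quaternionic matrix}\label{s3}
We first identify $\Gamma(A)$ with the minimal set of \cite{AA} and show that it
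cannot be improved. This is Varga's argument \cite{V65}, which is unaffected by
noncommutativity.

\begin{theorem}\label{opt}
Let $A\in M_n(\H)$, and let $\mathcal B$ be the set of $B\in M_n(\H)$ with
$b_{ii}=a_{ii}$ and $|b_{ij}|\le|a_{ij}|$ for all $i,j$. Then
\[
\Gamma(A)=\bigcap_W T^W_1(A)=\bigcap_{W,\gamma}K^W_\gamma(A)
=\bigcup_{B\in\mathcal B}\Lambda_l(B).
\]
If $\rho_A(z)=1$, then $z\in\Lambda_l(B)$ for some $B\in\mathcal B$ with
$|b_{ij}|=|a_{ij}|$ for all $i,j$.
\end{theorem}
\proof All four sets contain $\Delta(A)$, so let $z\notin\Delta(A)$. The real
matrix $\rho_A(z)D(z)-W^{-1}NW$ is singular. By Theorem \ref{ostr}, for all $W$
and $\gamma$,
\begin{equation}\label{pair}
\rho_A(z)^2\,|z-a_{ii}||z-a_{jj}|\le R_iR_j\quad\text{for some }i\ne j.
\end{equation}
Thus $\Gamma(A)\subseteq K^W_\gamma(A)\subseteq T^W_\gamma(A)$. If
$\theta>\rho_A(z)$, then $w:=(\theta I-D(z)^{-1}N)^{-1}\one$ is positive by the
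Neumann series, and $D(z)^{-1}Nw=\theta w-\one$. Hence $W=\diag(w)$ satisfies
\begin{equation}\label{scal}
r_i^W<\theta\,|z-a_{ii}|,\qquad 1\le i\le n.
\end{equation}
Taking $\theta=1$ for $z\notin\Gamma(A)$ proves the first two equalities.

For $B\in\mathcal B$ we have $\Lambda_l(B)\subseteq T_1^W(B)\subseteq T_1^W(A)$
for every $W$. Conversely, let $\rho_A(z)\ge1$, and let $x\ne0$ be a real
eigenvector of $D(z)^{-1}N$ for $\rho_A(z)$. Put
\[
b_{ii}:=a_{ii},\qquad
b_{ij}:=\frac{z-a_{ii}}{|z-a_{ii}|}\,\frac{|a_{ij}|}{\rho_A(z)}\quad(i\ne j).
\]
Then $B\in\mathcal B$ and $Bx=zx$. The last assertion follows from the same
formula.\done

\begin{lemma}\label{proj}
Let $E'$ be a real affine subspace of $\H$ containing $\Delta(A)$. Then
$X\mapsto X\cap E'$ is a bijection from the components of $\Gamma(A)$ onto those
of $\Gamma(A)\cap E'$.
\end{lemma}
\proof Let $\pi$ be the orthogonal projection onto $E'$. No distance to a diagonal
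entry increases along the segment from $z$ to $\pi(z)$. This segment therefore
lies in $\Gamma(A)$ whenever $z$ does. So $X\cap E'=\pi(X)$, which is nonempty and
connected. Every connected subset of $\Gamma(A)\cap E'$ lies in a single $X$, and
the result follows.\done

\begin{theorem}\label{plane}
If $d\le2$ and $\Delta(A)\subseteq S$, then every component of $\Gamma(A)$
contains a diagonal entry. Consequently $\kappa(S,n)=\min\{n,s\}$.
\end{theorem}
\proof The definition of $\Gamma(A)$ involves only $N$ and distances to the
diagonal entries. After an isometry of $\H$, we may therefore assume $S\subset\C$.
By Lemma \ref{proj}, it suffices to join each $z\in\Gamma(A)\cap\C$ outside
$\Delta(A)$ to a diagonal entry. The matrix $B$ constructed in Theorem \ref{opt}
is complex and has the eigenvalue $z$. Multiply its off-diagonal entries by
$t\in[0,1]$. The eigenvalues can be chosen continuously in $t$, remain in
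$\Gamma(A)$, and are diagonal entries at $t=0$. Diagonal matrices attain the
bound.\done

An oval of Cassini is the set $\Gamma$ of a $2\times2$ matrix. Hence every
component of $K^W_\gamma(A)$ or $T^W_\gamma(A)$ contains a diagonal entry, for any
$A$. The same holds for $\Gamma(A)$ when $n\le3$. The next example, which uses the
regular tetrahedron as in \cite{BCD}, shows that it fails for $n=4$.

\begin{exam}{\rm
Let $q_1=\mathbf i+\mathbf j+\mathbf k$, $q_2=\mathbf i-\mathbf j-\mathbf k$,
$q_3=-\mathbf i+\mathbf j-\mathbf k$ and $q_4=-\mathbf i-\mathbf j+\mathbf k$. For
\[
A=\begin{bmatrix}q_1&-q_1&0&0\\0&q_2&-q_2&0\\0&0&q_3&-q_3\\-q_4&0&0&q_4\end{bmatrix}
\quad\text{we have}\quad
\Gamma(A)=\Big\{z:\Pi(z):=\prod_{l=1}^4|z-q_l|\le9\Big\}.
\]
Since $A\one=0$, the origin is a left eigenvalue. There $\Pi=9$, and $\log\Pi$ has
zero gradient and Hessian $\diag(\frac43,\frac49,\frac49,\frac49)$. So $0$ is an
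isolated point of $\Gamma(A)$.

Let $z\ne0$ be a pure quaternion with at least two nearest points among the $q_l$.
By symmetry, $z=t\mathbf i+y\mathbf j-y\mathbf k$ with $t>0$. Put $v=2y^2$,
$\alpha=t^2-2t+3$, $\beta=t^2+2t+3$ and $b=\beta+v$. Then
$(\alpha+v)/\alpha\ge b/\beta$ and
$(b+\beta)(b^2+\beta^2)\ge(b+3)(b^2+9)>8b^2$. The latter gives
$b^4-\beta^4\ge8vb^2$. Therefore
\[
\Pi(z)^2=(\alpha+v)^2(b^2-8v)\ge\frac{\alpha^2}{\beta^2}\,b^2(b^2-8v)
\ge\alpha^2\beta^2=(t^4+2t^2+9)^2>81 .
\]
By Lemma \ref{proj}, the points $0,q_1,\ldots,q_4$ lie in five different
components of $\Gamma(A)$.}
\end{exam}

We now bound the number of components by counting critical points. The method is
classical \cite{Mi}; see \cite{Zo} for its use with functions of distances.

\begin{theorem}\label{upper}
If $d\in\{3,4\}$, then $\kappa(S,n)\le s+2^s(n+s)^d$.
\end{theorem}
\proof Let $\Delta(A)\subseteq S$. By Lemma \ref{proj}, we work in $E\cong\R^d$.
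At most $s$ components of $\Gamma(A)\cap E$ meet $S$. Let $X_1,\ldots,X_M$ be
distinct components which do not, and choose $x_l\in X_l$. As $t\downarrow1$, the
compact sets
\[
\Delta(A)\cup\{x\in E\setminus\Delta(A):t\rho_A(x)\ge1\}
\]
decrease to $\Gamma(A)\cap E$. The component $X_l(t)$ containing $x_l$ decreases
to $X_l$, because a nested intersection of compact connected sets is connected.
Fix $t>1$ such that no $X_l(t)$ contains a point of $S$ or a point $x_{l'}$ with
$l'\ne l$. These components are disjoint, $x_l$ is interior to $X_l(t)$, and
$t\rho_A=1$ on the boundary of $X_l(t)$.

The function $f(x):=\det(D(x)-tN)$ vanishes on these boundaries. It is analytic on
the connected set $E\setminus S$ and nonzero for large $|x|$, so it does not
vanish identically on any $X_l(t)$. By Sard's theorem, $\nabla f$ has arbitrarily
small regular values $v$. For such a small $v$, the function $|f(x)-v\cdot x|$
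attains a positive maximum over $X_l(t)$ at an interior point. We obtain $M$
solutions of $\nabla f=v$ at which the Hessian of $f$ is invertible.

Write $f(x)=P\big((|x-a|)_{a\in S}\big)$, where $P$ is a polynomial of degree $n$.
With $\xi_a=|x-a|>0$, our points solve the polynomial system
\[
\xi_a^2=|x-a|^2\quad(a\in S),\qquad
\Big(\prod_{a\in S}\xi_a\Big)
\Big(\sum_{a\in S}\frac{\partial P}{\partial\xi_a}(\xi)\,\frac{x-a}{\xi_a}-v\Big)=0
\]
in $d+s$ unknowns. They are nonsingular solutions. Indeed, the first $s$ equations
have an invertible Jacobian in $\xi$, and after elimination of $\xi$ the Jacobian
of the others is a positive multiple of the Hessian of $f$. There are $s$
equations of degree $2$ and $d$ of degree at most $n+s$. B\'ezout's theorem gives
$M\le2^s(n+s)^d$.\done

\section{Minimal Gerschgorin type sets with many components}\label{s4}
In this section $d\in\{3,4\}$, and $a_0,\ldots,a_d\in S$ are fixed affinely
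independent points of $E\cong\R^d$. We construct a matrix of order $O(m)$ for
which $\rho_A$ is exponentially close to $1$ on a fixed ball of $E$, and we make
it oscillate about $m$ times in each of $d$ directions.

The flatness comes from the algebraic relation between the $d+1$ distances
$|x-a_i|$. Lemmas \ref{equil}--\ref{decomp} rewrite this relation as a finite sum
of locally increasing, locally convex functions of one variable. Lemma
\ref{saddle} approximates the exponential of $m$ times each summand by a
polynomial of degree $O(m)$ with nonnegative coefficients. Lemma \ref{real} turns
the product of these polynomials into a matrix. The reduction to one variable is
what keeps the order linear in $m$.

The first lemma is the step that requires $d\ge3$. Its starting point is the case
of the incircle in the Siebeck--Marden theorem \cite{Ma}.

\begin{lemma}\label{equil}
There are $\mu_0,\ldots,\mu_d>0$ and $x_0\in E\setminus\{a_0,\ldots,a_d\}$ such
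that the function $V(x):=\sum_i\mu_i\log|x-a_i|$ on $E$ has zero gradient and
positive definite Hessian at $x_0$.
\end{lemma}
\proof Choose Euclidean coordinates $x=(\zeta,\eta)\in\C\times\R^{d-2}$ with
$a_0,a_1,a_2\in\C\times\{0\}$. Let $\zeta_0$ be the incentre of their triangle,
and write
\[
f(\zeta):=\frac{(\zeta-\zeta_0)^2}{(\zeta-a_0)(\zeta-a_1)(\zeta-a_2)}
=\sum_{i=0}^2\frac{\mu_i^*}{\zeta-a_i}.
\]
The residue $\mu_0^*=(\zeta_0-a_0)^2/((a_1-a_0)(a_2-a_0))$ is positive, because
$\zeta_0$ lies on the angle bisector at $a_0$. Likewise $\mu_1^*,\mu_2^*>0$. The
three residues have sum $1$.

Take $\mu_0+\mu_1+\mu_2=1$ and $\mu_i=\eps$ for $i\ge3$. With $\partial_\zeta$ the
Wirtinger derivative, consider
\begin{equation}\label{ift}
\nabla_\eta V=0,\qquad 2\partial_\zeta V=0,\qquad 2\partial_\zeta^2V=0 .
\end{equation}
These are $d+2$ real equations in the $d+2$ free real unknowns given by $\eta$,
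$(\mu_0,\mu_1,\mu_2)$ and $\zeta$. For $\eps=0$ and $\eta=0$ we have
$\nabla_\eta V=0$ and $2\partial_\zeta V=\sum_{i\le2}\mu_i/(\zeta-a_i)$. Thus
$(0,\mu^*,\zeta_0)$ is a solution for $\eps=0$. Since $f'(\zeta_0)=0$, the
Jacobian there is block triangular, with the following diagonal blocks.
\begin{itemize}
\item The first is $\big(\sum_{i\le2}\mu_i^*|\zeta_0-a_i|^{-2}\big)I_{d-2}$.
\item The second is $\dot\mu\mapsto\sum_{i\le2}\dot\mu_i/(\zeta_0-a_i)$ on the
plane $\sum\dot\mu_i=0$. On $\R^3$ this map is onto $\C$ with kernel $\R\mu^*$, so
the block is invertible.
\item The third is multiplication by $f''(\zeta_0)\ne0$.
\end{itemize}
Hence (\ref{ift}) has a solution depending smoothly on small $\eps$.

Let $\eps>0$ be small. By the third equation, the $\zeta$-block of the Hessian of
$V$ at this solution is $hI_2$ for some real $h$. Taking its trace gives
\[
h=\sum_{i=0}^d\mu_i\frac{|\eta-\eta_i|^2}{|x-a_i|^4}\ge c\,\eps ,
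\]
where $\eta_i$ is the $\eta$-coordinate of $a_i$, and we used $\eta_3\ne0$. The
$\eta$-block is uniformly positive definite. The mixed block vanishes at $\eps=0$,
so it is $O(\eps)$. The Schur complement of the $\eta$-block is therefore
$hI_2+O(\eps^2)$, which is positive definite.\done

Translating $S$, we assume from now on that $x_0=0$. Then
$\sum_i\mu_ia_i/|a_i|^2=0$. Hence $0$ is interior to the simplex with vertices
$a_0,\ldots,a_d$, and $a_1,\ldots,a_d$ is a basis of $E$. Put
\[
u_i(x):=\frac{|a_i|}{|x-a_i|},\qquad y_i(x):=\log u_i(x),\qquad 0\le i\le d .
\]
We have $u(0)=\one$ and $\nabla y_i(0)=a_i/|a_i|^2$, so $y_1,\ldots,y_d$ are local
coordinates on $E$ at $0$. For a smooth function $\Phi(u_0,\ldots,u_d)$, let
$g[\Phi]$ and $H[\Phi]$ denote the gradient and the Hessian of
$\Phi(e^{y_0},\ldots,e^{y_d})$ at $y=0$, with the $y_i$ regarded as independent
variables.

\begin{lemma}\label{cm}
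There is a real polynomial $\Phi$ such that $\Phi(u(x))=0$ on
$E\setminus\{a_0,\ldots,a_d\}$, the vector $g[\Phi]$ is positive, and $H[\Phi]$ is
positive definite.
\end{lemma}
\proof By affine independence, the formulas $l_i=t-2a_i\cdot x+|a_i|^2$ define an
affine bijection $(x,t)\mapsto l$ of $\R^{d+1}$. So $|x|^2-t$ is a quadratic
polynomial in $l$ with nowhere vanishing differential. Its vanishing is the
Cayley--Menger relation. Substitute $l_i=|a_i|^2u_i^{-2}$ and multiply by
$\prod_iu_i^4$. This gives a polynomial $G$ with $G(u(x))=0$ and $g[G]\ne0$.

Let $J$ be the Jacobian of $(y_0,\ldots,y_d)$ at $x=0$. It has rank $d$, and
$J^Tg[G]=0=J^T\mu$. After multiplying $G$ by a nonzero constant, we have
$g[G]=\mu$. Differentiating $G(u(x))=0$ twice now gives
\[
J^TH[G]J=-\sum_i\mu_i\nabla^2y_i(0)=\nabla^2V(0).
\]
Thus $H[G]$ is positive definite on $\mu^\perp$, the range of $J$. For
$\Phi:=G+\lambda G^2$ we have $g[\Phi]=\mu$ and $H[\Phi]=H[G]+2\lambda\mu\mu^T$.
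This matrix is positive definite for large real $\lambda$.\done

We call $p(u_0,\ldots,u_d)$ a \emph{probability polynomial} if its coefficients
are nonnegative, $p(0)=0$ and $p(\one)=1$. We call an entire function $\varphi$
\emph{admissible} if it is real on $\R$, $\varphi(0)=0$, $\varphi'(0)>0$ and
$\varphi''(0)>0$.

\begin{lemma}\label{decomp}
There are probability polynomials $p_0,\ldots,p_L$, with $L\ge d$ and $p_j=u_j$
for $1\le j\le d$, and admissible functions $\varphi_0,\ldots,\varphi_L$, such
that
\[
\Phi(u)=\sum_{j=0}^L\varphi_j(\log p_j(u))\quad\text{for all positive }u .
\]
\end{lemma}
\proof {\bf Step 1.} Let $\mathcal O$ be a compact neighbourhood of
$(g[\Phi],H[\Phi])$ consisting of pairs $(g,H)$ with $g$ positive and $H$
symmetric positive definite. We claim that there are integers $\nu,\ell$ such
that, for each $(g,H)\in\mathcal O$, some random vector $X$ with values in
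$\{1,\ldots,\ell\}^{d+1}$ has mean $\nu g$ and covariance $\nu H$.

For large $\nu$, let $Y$ be uniform on the $2(d+1)$ points
$\nu g\pm\sqrt{d+1}\,(\nu H-I)^{1/2}e_i$, where the $e_i$ are the coordinate
vectors. It has mean $\nu g$ and covariance $\nu H-I$. For real $t$, the laws with
mean $t$ on $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ and on
$\{\lfloor t\rfloor-1,\lfloor t\rfloor+2\}$ have variances at most $1/4$ and at
least $2$, respectively. A mixture of them has mean $t$ and variance $1$. Given
$Y$, draw the coordinates $X_i$ independently from these mixtures with $t=Y_i$.
Then $X$ has the required mean and covariance. Also $X=\nu g+O(\sqrt\nu)$
uniformly on $\mathcal O$. A large $\nu$, followed by a large $\ell$, proves the
claim.

{\bf Step 2.} Let $k_0:=\max\{2(d+1)\ell,\deg\Phi\}$. A linear probability
polynomial satisfies $p-1=v\cdot(u-\one)$, where $v$ is a probability vector. For
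each $k$, the powers $(p-1)^k$ span the forms of degree $k$ in $u-\one$. Indeed, a
linear functional annihilating all of them gives a form in $v$ which vanishes on
the positive orthant, so the functional annihilates every monomial. We can
therefore choose finitely many linear probability polynomials $p_1,\ldots,p_L$,
beginning with $u_1,\ldots,u_d$, which have this spanning property for all
$k\le k_0$.

{\bf Step 3.} Put
\[
\Psi:=\Phi-\eps\sum_{j=1}^L(p_j-1),\qquad g:=g[\Psi],\qquad H:=H[\Psi]-\eps gg^T,
\]
with $\eps>0$ so small that $(g,H)\in\mathcal O$. Take $X$ from Step 1 and let
$p_0(u):=\mathbb E\prod_iu_i^{X_i}$. Then $g[\log p_0]=\nu g$ and
$H[\log p_0]=\nu H$. Choose real $\alpha,\beta$ such that
$\varphi_0(t):=\alpha(e^t-1)+\beta(e^t-1)^2$ has $\varphi_0'(0)=1/\nu$ and
$\varphi_0''(0)=\eps/\nu^2$. By the chain rule,
\[
g[\varphi_0(\log p_0)]=g[\Psi],\qquad H[\varphi_0(\log p_0)]=H+\eps gg^T=H[\Psi].
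\]
Thus $\Psi-\varphi_0(\log p_0)$ is a polynomial of degree at most $k_0$ which
vanishes at $\one$ together with its first and second derivatives. By Step 2, it
equals $\sum_{j\ge1}q_j(p_j-1)$ for real polynomials $q_j(t)$ divisible by $t^3$.
The functions $\varphi_j(t):=\eps(e^t-1)+q_j(e^t-1)$ satisfy
$\varphi_j'(0)=\varphi_j''(0)=\eps$ and complete the decomposition.\done

The next lemma uses the saddle point method in the manner of Daniels \cite{Da}.
The factor $h$ will supply the oscillation.

\begin{lemma}\label{saddle}
Let $\varphi$ be admissible. There are $\delta,c,C,m_0>0$ with the following
property. Let $m\ge m_0$, and let $h$ be entire and real on $\R$, with
$|h(\zeta)-1|\le1/2$ for $|\Im\zeta|\le1$. Then there is a polynomial $P$ with
nonnegative coefficients, $P(0)=0$ and $\deg P\le Cm$, such that
\[
\big|P(e^t)e^{-m\varphi(t)}-h(t)\big|\le e^{-cm},\qquad-\delta\le t\le\delta .
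\]
\end{lemma}
\proof Let $k:=\varphi''(0)/2$ and $\psi(\zeta):=\varphi(\zeta)-\varphi'(0)\zeta$.
Choose $\tau\in(0,1]$ such that $\varphi'>0$ on $[-\tau,\tau]$, and such that
$\Re\psi''\ge k$ and $|\psi''|\le4k$ on the square
$|\Re\zeta|,|\Im\zeta|\le\tau$. For $\sigma,v\in[-\tau,\tau]$, integration gives
\begin{equation}\label{taylor}
\begin{gathered}
0\le\psi(\sigma)\le2k\sigma^2,\qquad|\psi'(\sigma)|\le4k|\sigma|,\qquad
\psi(\sigma)-\sigma\psi'(\sigma)\le-k\sigma^2/2,\\
\Re\psi(\sigma+iv)\le\psi(\sigma)-kv^2/2 .
\end{gathered}
\end{equation}
Put $\sigma_*:=\tau/10$, $\chi:=k\sigma_*^2$,
$j_-:=\lceil m\varphi'(-\sigma_*)\rceil\ge1$ and
$j_+:=\lfloor m\varphi'(\sigma_*)\rfloor$. For $j_-\le j\le j_+$, define
\[
f_j(\zeta):=e^{m\varphi(\zeta)-j\zeta},\qquad
b_j:=\frac1{2\pi i}\int_{-i\tau}^{i\tau}f_j(\zeta)h(\zeta)\,d\zeta,
\qquad\text{and let}\quad P(u):=\sum_{j_-\le j<j_+}b_ju^j .
\]
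The $b_j$ are real by conjugate symmetry. All estimates below are uniform in $j$
and $h$.

{\bf Positivity.} Choose $\sigma_j\in[-\sigma_*,\sigma_*]$ with
$\varphi'(\sigma_j)=j/m$. Then
$f_j(\zeta)=\exp\big(m(\psi(\zeta)-\psi'(\sigma_j)\zeta)\big)$, and
(\ref{taylor}) yields
\begin{equation}\label{hor}
f_j(\sigma_j)\ge e^{-4\chi m},\qquad
|f_j(\sigma\pm i\tau)|\le e^{(2-50+4)\chi m}=e^{-44\chi m}
\quad(|\sigma|\le\sigma_*).
\end{equation}
Moving the path to $\Re\zeta=\sigma_j$, we get
\[
b_j=\frac{f_j(\sigma_j)}{2\pi}\int_{-\tau}^{\tau}
\frac{f_j(\sigma_j+iv)}{f_j(\sigma_j)}\,h(\sigma_j+iv)\,dv+O(e^{-44\chi m}).
\]
The quotient equals $\exp\big(-m\varphi''(\sigma_j)v^2/2+O(m|v|^3)\big)$ and has
modulus at most $e^{-mkv^2/2}$. Splitting at $|v|=m^{-2/5}$ shows that it differs
from $e^{-m\varphi''(\sigma_j)v^2/2}$ by $o(m^{-1/2})$ in $L^1[-\tau,\tau]$. Since
$\Re h\ge1/2$, $|h|\le3/2$ and $\varphi''(\sigma_j)\le4k$, the real part of the
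integral is at least a positive constant times $m^{-1/2}$. By (\ref{hor}), $b_j>0$
for large $m$.

{\bf Approximation.} Let $|t|\le\sigma_*/2$. Let $\mathcal L_\pm$ be the polygonal
path through $-i\tau$, $\pm\sigma_*-i\tau$, $\pm\sigma_*+i\tau$, $i\tau$, in this
order. Summing a geometric series gives
\[
P(e^t)=\frac1{2\pi i}\int_{\mathcal L_+}(G_--G_+)\,d\zeta,\qquad
G_\pm(\zeta):=\frac{e^{j_\pm t}f_{j_\pm}(\zeta)h(\zeta)}{1-e^{t-\zeta}} .
\]
The only pole of $G_-$ between the two paths is $\zeta=t$, with residue
$e^{m\varphi(t)}h(t)$. Hence
\[
P(e^t)-e^{m\varphi(t)}h(t)
=\frac1{2\pi i}\Big(\int_{\mathcal L_-}G_-\,d\zeta-\int_{\mathcal L_+}G_+\,d\zeta\Big).
\]
On these paths $|1-e^{t-\zeta}|$ is bounded away from zero. Since
$j_\pm=m\varphi'(\pm\sigma_*)+O(1)$, the last two inequalities in (\ref{taylor})
give $f_{j_\pm}=O(e^{-\chi m/2})$ on the vertical side of $\mathcal L_\pm$. By
(\ref{hor}), this also holds on the horizontal sides. Finally,
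$e^{j_\pm t-m\varphi(t)}=e^{O(m|t|)}\le e^{\chi m/4}$ for $|t|\le\delta$, if
$\delta$ is small. The error in the statement is thus $O(e^{-\chi m/4})$, and we
may take $c=\chi/5$.\done

To pass from polynomials to matrices, we use the standard representation of a
polynomial by weighted paths \cite{BR}. We say that $F(u_0,\ldots,u_d)$ has
\emph{size at most $n$} if
\begin{equation}\label{rep}
F(u)=\alpha^T(I-UM)^{-1}U\beta .
\end{equation}
Here $\alpha,\beta\in\R^n$ are nonnegative, $M$ is nonnegative and strictly upper
triangular, and $U=\diag(u_{i(1)},\ldots,u_{i(n)})$ for some indices $i(k)$. A
representation can be enlarged by adding zero entries to $\alpha$, $\beta$ and $M$.

A variable has size $1$, positive multiples cost nothing, and direct sums
represent sums. Given representations of $F_1$ and $F_2$ and a number $b\ge0$, the
choice
\begin{equation}\label{prod}
U=\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix},\quad
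M=\begin{bmatrix}M_1&\beta_1\alpha_2^T\\0&M_2\end{bmatrix},\quad
\alpha=\begin{bmatrix}\alpha_1\\0\end{bmatrix},\quad
\beta=\begin{bmatrix}b\beta_1\\ \beta_2\end{bmatrix}
\end{equation}
represents the product $F_1\cdot(b+F_2)$. So every probability polynomial $p$ has
finite size. If $P$ has nonnegative coefficients and $P(0)=0$, Horner's rule shows
that $P(p)$ has size at most $\deg P$ times the size of $p$.

\begin{lemma}\label{real}
Let $F$ be a product of two nonzero polynomials whose sizes have sum at most $n$.
There is $A\in M_n(\H)$, with $\Delta(A)\subseteq\{a_0,\ldots,a_d\}$ and
nonnegative real off-diagonal entries, such that for $x\notin\{a_0,\ldots,a_d\}$,
\[
F(u(x))\ge1\ \Longrightarrow\ \rho_A(x)\ge1,\qquad
F(u(x))<1\ \Longrightarrow\ F(u(x))\le\rho_A(x)<1 .
\]
\end{lemma}
\proof By (\ref{prod}) with $b=0$, there is a representation (\ref{rep}) in which
$\alpha$ and $\beta$ have disjoint supports. Then $M+\beta\alpha^T$ has zero
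diagonal. Define
\[
A:=\diag(a_{i(1)},\ldots,a_{i(n)})
+\diag(|a_{i(1)}|,\ldots,|a_{i(n)}|)\,(M+\beta\alpha^T).
\]
With $u=u(x)$ we have $D(x)^{-1}N=U(M+\beta\alpha^T)$. Since $\det(I-tUM)=1$, the
formula for a rank one update gives
\[
\det\big(I-tD(x)^{-1}N\big)=1-F(tu).
\]
For $t\ge0$, $F(tu)$ increases strictly from $0$ to $\infty$. Hence $D(x)^{-1}N$
has exactly one positive eigenvalue. This must be $\rho_A(x)$, so
$F(u/\rho_A(x))=1$. It follows that $\rho_A(x)<1$ if and only if $F(u)<1$. In that
case $1=F(u/\rho_A(x))\ge F(u)/\rho_A(x)$, because $F$ has nonnegative
coefficients and no constant term.\done

\begin{proposition}\label{flat}
There are $b,C>0$ and an open ball $\Omega$ of $E$ centred at $0$, contained in
the simplex and having $y_1,\ldots,y_d$ as coordinates, with the following
property. For every large integer $m$ there is a product $F_m$ of two nonzero
polynomials, of total size at most $Cm$, such that
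\begin{equation}\label{osc}
F_m(u(x))=1+e^{-2bm}\Big(\sum_{i=1}^d\cos(bm\,y_i(x))+o(1)\Big)
\end{equation}
as $m\to\infty$, uniformly for $x\in\Omega$.
\end{proposition}
\proof Take constants $\delta,c$ which serve in Lemma \ref{saddle} for all of
$\varphi_0,\ldots,\varphi_L$, and put $b:=c/4$. Let
$h_j(\zeta):=1+e^{-2bm}\cos(bm\zeta)$ for $1\le j\le d$, and $h_j:=1$ for the
other $j$. For $|\Im\zeta|\le1$ and large $m$ we have
$|h_j(\zeta)-1|\le e^{-bm}\le1/2$. Let $P_j$ be the polynomial given by Lemma
\ref{saddle} for $\varphi_j$ and $h_j$, and put
\[
F_m:=\prod_{j=0}^LP_j(p_j).
\]
The number $L$ and the polynomials $p_j$ do not depend on $m$, so the total size
is $O(m)$.

Choose $\Omega$ so small that, in addition to the stated requirements, the
numbers $t_j:=\log p_j(u(x))$ lie in $[-\delta,\delta]$ for $x\in\Omega$. By
Lemmas \ref{cm} and \ref{decomp},
$\prod_je^{m\varphi_j(t_j)}=e^{m\Phi(u(x))}=1$. Therefore
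\[
F_m(u(x))=\prod_{j=0}^L\big(h_j(t_j)+O(e^{-4bm})\big).
\]
Since $t_j=y_j(x)$ for $1\le j\le d$, this gives (\ref{osc}).\done

We can now prove the lower bound in (\ref{main}).

\begin{theorem}\label{lower}
Let $S\subset\H$ be a finite set of affine dimension $d\in\{3,4\}$. There is
$c=c(S)>0$ with the following property. For every large $n$ there is
$A\in M_n(\H)$, with diagonal entries in $S$ and nonnegative real off-diagonal
entries, such that at least $cn^d$ components of $\Gamma(A)$ contain no diagonal
entry. Consequently $\kappa(S,n)=\Theta(n^d)$.
\end{theorem}
\proof Let $m:=\lfloor n/C\rfloor$, with $C$ from Proposition \ref{flat}. Apply
Lemma \ref{real} to $F_m/\theta$, where $\theta:=1+(d-1)e^{-2bm}$. Then
\[
\Gamma(A)\cap\Omega=\{x\in\Omega:F_m(u(x))\ge\theta\}.
\]
In the coordinates $y_1,\ldots,y_d$, consider the closed cubes of side $2\pi/(bm)$
centred at the points of $\frac{2\pi}{bm}\mathbb Z^d$. The image of $\Omega$ is a
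fixed open set, so it contains at least $cn^d$ of these cubes. The sum of cosines
in (\ref{osc}) equals $d$ at each centre, and is at most $d-2$ on each boundary.
For large $n$, the centres therefore belong to $\Gamma(A)$ and the boundaries miss
it. So the interior of each cube contains a component of $\Gamma(A)\cap E$. Since
$\Omega$ contains no diagonal entry, Lemma \ref{proj} gives the first assertion.
The second follows from Theorem \ref{upper}.\done

As $\kappa(S,n)\ge1$, decreasing $c$ makes (\ref{main}) valid for all $n\ge2$. The
components persist when the moduli are prescribed exactly.

\begin{corollary}
Let $A$ be the matrix constructed in Theorem \ref{lower}. The union of
$\Lambda_l(B)$, over all $B$ with $b_{ii}=a_{ii}$ and $|b_{ij}|=|a_{ij}|$, meets
each of the components constructed there. Hence this union also has at least
$cn^d$ components.
\end{corollary}
\proof The trace on $E$ of each such component is compact and misses $\Delta(A)$.
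At any of its boundary points in $E$ we have $\rho_A=1$. By Theorem \ref{opt}, the
union contains these points and is contained in $\Gamma(A)$.\done

\section{Bounds for the number of scalings}\label{s5}
In practice, the theorems of \cite{AA} can be applied with only finitely many
scalings. For $\eps>0$, let $\mathcal N(A,\eps)$ be the least number $k\ge1$ of
pairs $(W_l,\gamma_l)$ for which
\[
\vol\Big(\bigcap_{l=1}^kK^{W_l}_{\gamma_l}(A)\setminus\Gamma(A)\Big)\le\eps .
\]
Fix $r>0$ with $r\ge\diam S$. Let $\mathcal N_n(\eps)$ be the supremum of
$\mathcal N(A,\eps)$ over all $A\in M_n(\H)$ with $\Delta(A)\subseteq S$ and
$\sum_{j\ne i}|a_{ij}|\le r$ for every $i$. Since
$K^W_\gamma(A)\subseteq T^W_\gamma(A)$, the following lower bound applies also to
Ostrowski and Gerschgorin type sets.

\begin{theorem}\label{many}
Let $d=4$. There are a ball $\Omega\subset\H$ and $c>0$, depending only on $S$,
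such that for every large $n$ some $A\in M_n(\H)$ in the above class satisfies
\[
\Omega\cap\Gamma(A)=\emptyset,\qquad
\vol\big(\Omega\setminus K^W_\gamma(A)\big)\le e^{-cn}\vol\Omega
\quad\text{for all }W,\gamma .
\]
Consequently $\mathcal N_n(\eps)\ge\frac12e^{cn}$ for
$0<\eps\le\frac12\vol\Omega$.
\end{theorem}
\proof We keep the notation of Section \ref{s4}. For vertices $a,a'$ of the
simplex, possibly equal, let $f_{aa'}(z):=\log|z-a|+\log|z-a'|$. Its gradient can
vanish only at $(a+a')/2$, which is not the interior point $0$. Shrink the ball
$\Omega$ of Proposition \ref{flat} so that each $f_{aa'}$ has a partial derivative
bounded away from zero on $\Omega$. By Fubini's theorem, for every interval $J$,
\begin{equation}\label{shell}
\vol\{z\in\Omega:f_{aa'}(z)\in J\}=O(|J|).
\end{equation}

Let $m:=\lfloor n/C\rfloor$ as before, and apply Lemma \ref{real} to
$F_m/(1+5e^{-2bm})$. With $\eta:=10e^{-2bm}$, formula (\ref{osc}) gives
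\[
1-\eta\le\rho_A(z)<1,\qquad z\in\Omega ,
\]
for large $n$. By (\ref{scal}) at $z=0$, some scaling satisfies
$r_i^W<|a_{ii}|\le\diam S\le r$ for all $i$. Replacing $A$ by $W^{-1}AW$ puts it
in the required class and does not change $\rho_A$.

Now fix any $W$ and $\gamma$. For each pair $(a,a')$ which occurs as
$(a_{ii},a_{jj})$ with $i\ne j$, let $R_{aa'}$ be the largest corresponding
product $R_iR_j$. If $z\in\Omega\setminus K^W_\gamma(A)$, then
$|z-a||z-a'|>R_{aa'}$ for all these pairs. By (\ref{pair}), one of them also
satisfies $(1-\eta)^2|z-a||z-a'|\le R_{aa'}$. For that pair, $R_{aa'}>0$ and
\[
\log R_{aa'}<f_{aa'}(z)\le\log R_{aa'}-2\log(1-\eta).
\]
There are at most $25$ pairs. So (\ref{shell}) gives
$\vol(\Omega\setminus K^W_\gamma(A))=O(\eta)$, uniformly in $W$ and $\gamma$, which
is the first assertion. An intersection of $k$ such sets retains at least the
fraction $1-ke^{-cn}$ of $\Omega$, and the second assertion follows.\done

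Next, we show that exponential growth is the worst possible, and that it occurs
only for $d=4$.

\begin{theorem}\label{few}
For each $\eps>0$ there is $C=C(S,r,\eps)$ such that, for all $n$,
\[
\mathcal N_n(\eps)\le C\quad\text{if }d\le3,\qquad
\mathcal N_n(\eps)\le e^{Cn}\quad\text{if }d=4 .
\]
These bounds hold even if only the Gerschgorin type sets $T_1^W(A)$ are used.
\end{theorem}
\proof Let $\mathcal D$ be a closed ball, of diameter $\ell$, containing all points
within distance $r$ of $S$. Then $T_1^I(A)\subseteq\mathcal D$. Choose
$\delta\in(0,1)$ such that the $\delta$-neighbourhood of $S$ has volume at most
$\eps/2$. For $\eta\in(0,1)$, put
\[
X:=\{z\in\mathcal D:\operatorname{dist}(z,S)\ge\delta,\ \rho_A(z)\le1-\eta\},\qquad
Z:=\{z\in\mathcal D\setminus S:1-\eta<\rho_A(z)<1\}.
\]
For $z\in X$, apply (\ref{scal}) with $\theta=1-\eta/2$. The resulting set
$T_1^W(A)$ misses the closed ball of radius $\delta\eta/2$ about $z$. Using a
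maximal $\delta\eta/2$-separated subset of $X$, together with $W=I$, we obtain
$O((\delta\eta)^{-4})$ sets whose intersection lies in $\mathcal D\setminus X$. A
point of this intersection lies in $\Gamma(A)$, in $Z$, or within $\delta$ of $S$.
It remains to choose $\eta$ with $\vol Z\le\eps/2$.

{\bf Case 1:} $d\le3$. Take a hyperplane containing $S$. Let $z,z'\in Z$ lie on
one half-line normal to it, at heights $0\le t<t'$. For every $a\in S$,
\[
\frac{|z-a|^2}{|z'-a|^2}=1-\frac{t'^2-t^2}{|z'-a|^2}\le1-\frac{(t'-t)^2}{\ell^2}.
\]
Hence $(1-\eta)^2<\rho_A(z')^2/\rho_A(z)^2\le1-(t'-t)^2/\ell^2$, so
$t'-t<\ell\sqrt{2\eta}$. Thus $\vol Z\le2\ell^4\sqrt{2\eta}$, and $\eta$ can be
chosen independently of $n$.

{\bf Case 2:} $d=4$. Let $\nu:=2^sn$ and
\[
Q(z):=\prod_{\sigma:S\to\{-1,1\}}
\det\Big(\diag\big(\sigma(a_{ii})\,|z-a_{ii}|\big)_{i=1}^n-N\Big).
\]
As a polynomial in the distances $|z-a|$, $a\in S$, this is even in each variable,
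and its part of highest degree is $\pm\prod_i|z-a_{ii}|^{2^s}$. On every line
parallel to the real axis, $Q$ is therefore, up to sign, a monic real polynomial
of degree $\nu$ in $\Re z$.

Let $z\in Z$. By row sums, each factor of $Q(z)$ has modulus at most
$(\ell+r)^n\le(2\ell)^n$. The factor with $\sigma\equiv1$ equals
$\det D(z)\det(I-D(z)^{-1}N)$. All eigenvalues of $D(z)^{-1}N$ lie in the unit
disc, and one lies within $\eta$ of $1$. So this factor has modulus at most
$\eta(2\ell)^n$, and $|Q(z)|\le\eta(2\ell)^\nu$. Theorem \ref{polya} and Fubini's
theorem give $\vol Z\le8\ell^4\eta^{1/\nu}$. We take
$\eta=\big(\min\{1/2,\eps/(16\ell^4)\}\big)^{\nu}$, and the number of sets used is
at most $e^{Cn}$.\done

\section{Conclusion}\label{s6}
The scaled localization theorems of \cite{AA} can be improved down to $\Gamma(A)$
and no further, as long as only the diagonal and bounds on the other moduli are
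used. For diagonal entries in a fixed finite set, we have shown that the affine
dimension $d$ of that set governs the complexity of $\Gamma(A)$. The largest
number of components is bounded for $d\le2$ and has order $n^d$ for $d=3,4$. Under
the row sum bound of Section \ref{s5}, the number of scalings needed for a small
fixed error in volume is bounded for $d\le3$ and is $e^{\Theta(n)}$ in the worst
case for $d=4$.

The lower bounds remain valid when the diagonal is unrestricted, but the upper
bounds depend on $S$. For arbitrary $n\times n$ quaternionic matrices, our results
place the largest number of components between $cn^4$ and $n+2^n(2n)^4$. We do not
know whether it is bounded by a polynomial in $n$.

\end{document}
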